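# The Price of Sign-Perturbed Sums: How Many Data Points Does a Distribution-Free Confidence Region Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) confidence regions are exact for all independent, symmetric noises, whereas the classical $F$-ellipsoid is designed for i.i.d. Gaussian noise. We determine how much volume the wider guarantee costs when the noise happens to be Gaussian. First, for every finite sample, SPS with all sign strings has minimax expected volume among all methods offering this guarantee. Second, we find the asymptotic ratio of its volume to that of the $F$-ellipsoid. A single formula, governed by the dispersion of the leverages, covers every dimension $d$ up to a fixed fraction of the sample size. With Gaussian regressors, the price equals $\mu/d$ data points, where $\mu$ is the $\chi^2_d$ quantile at the confidence level. At 95% this is 3.84 data points for one parameter, three for two parameters, and one for many. With a maximum-length binary input the price vanishes. We also find the additional cost of using only $m$ sums.

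**Index Terms:** system identification, confidence regions, linear regression models, deficiency, leverage, input design.

## I. Introduction

A confidence region that is valid for many noise distributions can be expected to be larger than one tailored to a single family. A user choosing between the two needs to know how large the difference is.

The SPS method of Csáji, Campi and Weyer [1] builds regions with exact coverage whenever the noise terms are independent and symmetric. Section VII-C of [1] compares them with the $F$-ellipsoids on a second order system with Gaussian noise. The SPS regions were 20% larger with 25 data points and 6% larger with 200. We ask what determines these percentages, whether another method could reduce them, and what becomes of them when there are many parameters. The last question is delicate: in dimension $d$, a relative change of order $1/d$ in the radius already changes the volume by a constant factor.

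The available results on the size of SPS regions are not fine enough for this purpose. For fixed $d$, the regions are eventually contained in slightly enlarged classical ellipsoids when the sample size and the number of sums grow [2]. Finite-sample bounds of the optimal order are given in [3], [4]. For location models, Zinovev [5] proves that a sign-flip radius extending the outer approximation of [1] is asymptotically equivalent to the ideal radius, also in growing dimension.

The closest earlier result concerns the *deficiency* of Hodges and Lehmann [6], the number of extra observations that one procedure needs to match another. Albers, Bickel and van Zwet [7] showed that, under Gaussian noise, the one-sample permutation test has asymptotic deficiency zero relative to the $t$-test. This corresponds to a single constant regressor. We shall see that other regressors behave differently. The dispersion of the leverages, which governs the difference, appeared in the work of Box and Watson [8] on the level of the $F$-test under non-normality.

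This paper makes the following contributions.

1. SPS with all sign strings is shown to have minimax expected volume among all regions with the same guarantee. Its excess volume is therefore unavoidable.
2. The excess is determined, with its exact constant, from fixed up to proportional dimension. This is the main result.
3. The cost of using a limited number of sums is determined in the same range.
4. The results are translated into numbers of data points for standard inputs.

Section II formulates the problem and Section III recalls the constructions. Section IV states the theorems, Section V applies them, and Section VI concludes. The proofs are in the appendices.

## II. Problem Setting

### A. Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,$$
or $Y=\Phi\theta^*+N$ in vector form, where $\theta^*\in\mathbb R^d$. The regressors are deterministic. Random regressors that are independent of the noise are treated by conditioning.

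### B. Basic Assumptions

**A1.** *The $N_t$ are independent, and each is symmetric about zero.*

**A2.** *$\Phi$ has rank $d<n$.*

Let $P\triangleq\Phi(\Phi^{\mathrm T}\Phi)^{-1}\Phi^{\mathrm T}$. The *leverages* $h_t\triangleq P_{tt}$ have average $\gamma\triangleq d/n$. Define
$$V\triangleq\sum_{t=1}^n(h_t-\gamma)^2,\qquad \rho\triangleq\max_{s,t}\big|(P-\gamma I)_{st}\big|.$$
The asymptotic results concern sequences of problems, with confidence levels $p$, that satisfy the following condition.

**A3.** *$\rho\to0$, $\gamma\le\gamma_0$ for a constant $\gamma_0<1$, and $p$ converges to a point of $(0,1)$.*

Since $\rho\le\max_t h_t$, the conditions on the regressors hold whenever the largest leverage tends to zero. They also allow $d$ to be proportional to $n$, as Section V shows.

### C. Objectives

A possibly randomized confidence region is called *guaranteed* if it contains $\theta^*$ with probability at least $p$, for every $\theta^*$ and every noise satisfying A1. We want to know how small a guaranteed region can be. **Expected volumes are always evaluated under $N\sim\mathcal N(0,\sigma^2I)$.**

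## III. The $F$-Ellipsoid and the SPS Regions

For $y\in\mathbb R^n\setminus\{0\}$, let
$$T(y)\triangleq n\|Py\|^2/\|y\|^2 .$$
If $y$ is standard Gaussian, then $T/n$ has the $\mathrm{Beta}(d/2,(n-d)/2)$ distribution. Let $c$ be the $p$-quantile of $T$. The $F$-ellipsoid is $\{\theta:T(Y-\Phi\theta)\le c\}$, and we denote its expected volume by $v_F$.

For a sign string $\alpha\in\{\pm1\}^n$, write $D=\mathrm{diag}(\alpha)$. The corresponding sum of [1] satisfies
$$n\|S_\alpha(\theta)\|^2=\|PD(Y-\Phi\theta)\|^2,$$
and the reference sum $S_0$ has $D=I$. SPS draws $m-1$ independent uniform strings. Its region $\widehat\Theta_m$ consists of those $\theta$ for which $\|S_0(\theta)\|$ is not among the $q$ largest of the $m$ norms, with ties broken at random. Under A1 and A2 its coverage is exactly $p=1-q/m$ [1, Theorem 1].

*Complete SPS* uses all the strings. With an independent $\xi$, uniform on $[0,1]$, put
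$$U(\theta)\triangleq2^{-n}\Big(\#\{\alpha:\|S_\alpha(\theta)\|<\|S_0(\theta)\|\}+\xi\,\#\{\alpha:\|S_\alpha(\theta)\|=\|S_0(\theta)\|\}\Big)$$
and $\widehat\Theta_\infty\triangleq\{\theta:U(\theta)\le p\}$. Under A1, the variable $U(\theta^*)$ is uniform given the $|N_t|$, so this region is exact too. Let $v_\infty$ be its expected volume. The *price* is
$$\Pi\triangleq v_\infty/v_F .$$
It depends neither on $\theta^*$ nor on $\sigma$.

## IV. Theoretical Results

### A. Minimax Volume

**Theorem 1.** *Assuming A2, every guaranteed region $\Theta$ satisfies, for every $\sigma>0$,*
$$\sup_{\theta^*}\ \mathbb E\,\mathrm{vol}(\Theta)\ \ge\ v_\infty .$$

The proof, in Appendix A, combines Pratt's formula for the expected volume [9] with the conditional Neyman–Pearson argument of Lehmann and Stein [10] and Hunt–Stein averaging.

Thus no other norm, weighting matrix or construction can lower the price. It is a property of the guarantee itself.

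### B. The Price of the Guarantee

Let $\mu$ be the $p$-quantile of the $\chi^2_d$ distribution.

**Theorem 2.** *Assuming A2 and A3,*
$$\ln\Pi=\frac{\mu}{4d(1-\gamma)^2}\,V+o(V+\gamma).$$

The proof is in Appendix B. The dimension may be fixed or may grow, and $V$ may tend to zero, stay bounded or diverge. The term $o(\gamma)$ is negligible compared with the effect of a single data point.

The role of $V$ can be seen as follows. The $F$-ellipsoid compares $\|Py\|^2$ with a multiple of $\gamma\sum_t y_t^2$, while the sign-perturbed values $\|PDy\|^2$ have mean $\sum_t h_ty_t^2$. So SPS implicitly estimates the noise level with leverage weights, and the difference between the two expressions has variance $2V$.

Some condition like A3 is needed. Suppose that each coordinate of $\theta^*$ is measured directly, exactly twice. Then $V=0$ and $\rho=1/2$. If $|\theta_1|$ is large and every other coordinate lies between its two measurements, then $U(\theta)=1/2+\xi2^{-d}$. Hence $\Pi=\infty$ for $p>1/2$.

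### C. Choice of $m$ and $q$

The expected volume of $\widehat\Theta_m$ is infinite for a trivial reason: with a tiny probability, $q$ of the strings are constant and the region is all of $\mathbb R^d$. We therefore measure volume inside a large ellipsoid. Put $\gamma_1\triangleq(1+\gamma_0)/2$ and
$$\mathcal B\triangleq\{\theta:T(Y-\Phi\theta)\le\gamma_1n\},\qquad \Pi_m\triangleq\mathbb E\,\mathrm{vol}(\widehat\Theta_m\cap\mathcal B)/v_F .$$
Let $g_d$ be the $\chi^2_d$ density.

**Theorem 3.** *Assume A2 and A3 with $p=1-q/m$. If $m/(d\ln(en/d))\to\infty$, then*
$$\ln\Pi_m=\frac{\mu}{4d(1-\gamma)^2}\,V+\frac{p(1-p)}{8(1-\gamma)\,\mu\, g_d(\mu)^2}\,\frac dm+o\Big(V+\gamma+\frac dm\Big).$$

The proof is in Appendix C. More computation removes the second term. By Theorem 1, nothing removes the first.

## V. Examples

### A. Gaussian Regressors

**Corollary 1.** *Let the $\varphi_t$ be i.i.d., centered, nondegenerate Gaussian vectors. Fix $p$, and let $n\to\infty$ with $1\le d\le\gamma_0n$. Then*
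$$\ln\Pi=(1+o_{\mathbb P}(1))\,\frac{\mu}{2(n-d)}.$$
*Moreover, one additional data point decreases the mean of $\ln v_F$ over the regressors by $(1+o(1))\,d/(2(n-d))$.*

The proof is in Appendix D. In view of the second statement, we call
$$\mathcal D\triangleq\frac{2(n-d)}{d}\ln\Pi$$
the *price in data points*. The corollary says that $\mathcal D=\mu/d+o_{\mathbb P}(1)$. For $p=0.95$ the values are:

| $d$ | 1 | 2 | 8 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $\mu/d$ | 3.84 | 3.00 | 1.94 | 1.24 | 1 |

For $d=n/2$, for instance, the volume ratio tends to $\sqrt e$ at every confidence level, although the dimension tends to infinity.

In the same unit, the second term of Theorem 3 is about $3.17\,n/m$ data points for $d=2$ and $2.23\,n/m$ for large $d$, again at $p=0.95$. So increasing $m$ stops paying off once $m$ is a moderate multiple of $n$.

### B. FIR Systems of Fixed Order

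Let $d$ be fixed and let $\{\varphi_t\}$ be stationary and ergodic, with finite fourth moments and $R=\mathbb E\,\varphi_t\varphi_t^{\mathrm T}\succ0$. By the ergodic theorem, almost surely $\max_th_t\to0$ and $nV\to\mathrm{Var}(\varphi_t^{\mathrm T}R^{-1}\varphi_t)$. Therefore
$$\mathcal D\to\frac{\mu}{2d^2}\,\mathrm{Var}(\varphi_t^{\mathrm T}R^{-1}\varphi_t)\quad\text{almost surely.}$$
For an FIR system with a centered Gaussian input, the limit is $\mu/d$, whatever the spectrum. For a centered i.i.d. input with kurtosis $k$, it is $\mu(k-1)/(2d)$. Inputs with the same spectrum can thus have different prices.

### C. Maximum-Length Binary Inputs

Let an FIR system of order $d\le\gamma_0n$ be driven by a maximum-length $\pm1$ sequence of period $n$. Such a sequence has off-peak periodic autocorrelation $-1$, and the product of two distinct shifts is, up to sign, another shift [11]. Its discrete Fourier transform is consequently bounded by $\sqrt{n+1}$, so its sums over windows of length at most $n$ are $O(\sqrt n\ln n)$.

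Here $\Phi^{\mathrm T}\Phi=(n+1)I-\mathbf 1\mathbf 1^{\mathrm T}$. With $b_t=\mathbf 1^{\mathrm T}\varphi_t$, we get
$$P_{st}=\frac1{n+1}\Big(\varphi_s^{\mathrm T}\varphi_t+\frac{b_sb_t}{n+1-d}\Big),\qquad\sum_tb_t^2=d(n+1-d).$$
It follows that $\rho=O(\ln n/\sqrt n)$ and $V=O(n^{-4}\sum_tb_t^4)=O(\gamma\ln^2n/n)$. Theorem 2 gives $\mathcal D\to0$. With this input the guarantee is asymptotically free, even when $d$ is proportional to $n$.

### D. Comparison with Published Simulations

The experiment in [1, Section VII-C] has a Gaussian input, $d=2$, $m=100$ and $p=0.95$. Inserting $V\approx2\gamma(1-\gamma)$ in Theorem 3 and dropping the remainder gives the following area ratios.

| $n$ | Formula | Reported in [1] |
|---|---|---|
| 25 | 1.18 | 1.20 |
| 200 | 1.048 | 1.060 |

A second SPS average for $n=200$, in [1, Section VII-E], gives the ratio 1.049. This comparison is only an illustration, since the theorem is asymptotic. It suggests that about four fifths of the loss at $n=25$ is unavoidable, while about two thirds of the loss at $n=200$ is due to $m$.

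## VI. Summary and Conclusion

Under Gaussian noise, complete SPS has minimax expected volume among all regions guaranteed for independent symmetric noise. Its excess over the $F$-ellipsoid is determined by the dispersion of the leverages. At the 95% level it amounts to between one and four data points with Gaussian regressors, and it vanishes with a maximum-length binary input.

Theorem 1 holds for every finite sample. Theorems 2 and 3 are asymptotic, and we have not given explicit bounds on their remainders. The price for regressors violating A3 remains to be found.

## Appendix A. Proof of Theorem 1: Minimax Volume

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, let $B_l\subset\mathbb R^d$ be the centered ball of radius $l$, and put $k_l(y)=\int_{B_l}\phi_\sigma(y-\Phi u)\,du$. As $l\to\infty$, $k_l$ increases to
$$k_\infty(y)=\text{const}\cdot\exp\big((\|Py\|^2-\|y\|^2)/(2\sigma^2)\big).$$
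If a region includes $\theta$ with conditional probability $\psi(Y-\Phi\theta)$, then Fubini's theorem gives
$$\mathbb E\,\mathrm{vol}=\int\psi(y)\,k_\infty(y)\,dy.\tag{1}$$

Write $\mathbb E_\alpha$ for the average over all sign strings. Call $\psi:\mathbb R^n\to[0,1]$ *feasible* if $\mathbb E_\alpha\psi(Dy)\ge p$ for all $y$. Let $L_l(y)$ be the minimum of $\mathbb E_\alpha[a_\alpha k_l(Dy)]$ over weights $a_\alpha\in[0,1]$ with $\mathbb E_\alpha a_\alpha\ge p$. Sign changes preserve Lebesgue measure, so $\int\psi k_l\ge\int L_l$ for every feasible $\psi$.

The value of this finite linear program is continuous and monotone in its coefficients, hence $L_l\uparrow L_\infty$. For $l=\infty$, the minimum is attained by selecting the fraction $p$ of the strings with the smallest $\|PDy\|$. This is what complete SPS does, so $v_\infty=\int L_\infty$.

Now let a guaranteed region $\Theta$ include $\theta$ with the jointly measurable probability $\psi(Y,\theta)$. The noises $N_t=\pm y_t$, with independent random signs, satisfy A1. Thus $y\mapsto\psi(\Phi\theta+y,\theta)$ is feasible for each $\theta$, and so is its average $\psi_r$ over $\theta\in B_r$. Consequently,
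$$\int L_l\le\int\psi_rk_l=\frac1{\mathrm{vol}(B_r)}\int_{B_r}\!\int_{B_l}\mathbb P_{\theta^*=\theta+u}(\theta\in\Theta)\,du\,d\theta\le\frac{\mathrm{vol}(B_{r+l})}{\mathrm{vol}(B_r)}\sup_{\theta^*}\mathbb E\,\mathrm{vol}(\Theta).$$
Let $r\to\infty$ and then $l\to\infty$. $\Box$

## Appendix B. Proof of Theorem 2: The Price

We first collect elementary facts, then prove three lemmas.

By passing to subsequences, we may assume that $\gamma$ converges, that $V$ converges in $[0,\infty]$, and that $d$ is constant or tends to infinity. The letter $C$ denotes positive constants that do not vary along the sequence. Inequalities are asserted from some index on.

Put $H=\mathrm{diag}(h_t)$, $\Delta=H-\gamma I$, $\sigma_0^2=2d(1-\gamma)$ and $a=1/(2(1-\gamma))$. Let $\mathcal N(\cdot)$ be the standard normal distribution function and $z=\mathcal N^{-1}(p)$. From $n^2\rho^2\ge\mathrm{tr}(P-\gamma I)^2=d(1-\gamma)$ and $\rho\le\max_th_t\le\gamma+\min(\rho,\sqrt V)$, together with $\sum_t|h_t-\gamma|\le2d$, we obtain
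$$\sqrt d\le C\rho n,\qquad\max_th_t\le C\rho\sqrt d,\qquad V\le2\rho d,\qquad\rho^2\le4(V+\gamma).\tag{2}$$

From now on $y\sim\mathcal N(0,I_n)$, and $|y|$ is the vector of its absolute values. Let $G$ and $f$ be the distribution function and the density of $T=T(y)$. Define
$$\widehat G(x)=\mathbb P\big(T\le x\,\big|\,|y|\big),\qquad\Lambda=n\,y^{\mathrm T}\Delta y/\|y\|^2 .$$
These variables depend only on the direction of $y$, so they are independent of $\|y\|$. We have
$$\mathbb E\big[T\,\big|\,|y|\big]=d+\Lambda,\qquad\mathbb E\Lambda^2=\frac{2Vn}{n+2},\qquad\mathbb E[\Lambda\mid T]=\frac{V(T-d)}{d(1-\gamma)}.\tag{3}$$
The last identity follows from rotation invariance within the range and the kernel of $P$, because $\mathrm{tr}(P\Delta)=V$ and $\mathrm{tr}\,\Delta=0$.

Since $f(x)\propto x^{d/2-1}(1-x/n)^{(n-d)/2-1}$, differentiation shows that
$$2x(1-x/n)f(x)=\mathbb E\big[(d-T)\mathbb 1\{T\le x\}\big]\le\sqrt{\mathrm{Var}\,T}\le\sqrt{2d}.\tag{4}$$
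By Stirling's formula, $f\to g_d$ locally uniformly on $(0,\infty)$ if $d$ is constant. If $d\to\infty$, the density of $(T-d)/\sigma_0$ tends locally uniformly to the normal density. In both cases,
$$c\sim\mu\asymp d,\qquad f(c)\sim\frac{g_d(\mu)}{\sqrt{1-\gamma}}\asymp\frac1{\sqrt d},\qquad f\big(c+o(\sqrt d)\big)\sim f(c),\qquad|G(c+j)-p|\ge\frac{\min(|j|,\sqrt d)}{C\sqrt d}.\tag{5}$$
Furthermore,
$$|c-d-z\sigma_0|\le C.\tag{6}$$
Indeed, $|c-d|\le C\sqrt d$ by Chebyshev's inequality, which settles the case of constant $d$. Otherwise apply the Berry–Esseen theorem to $(1-c/n)\chi^2_d-(c/n)\chi^2_{n-d}$. This variable is nonpositive with probability $p$, and has mean $d-c$ and variance $\sigma_0^2+2(c-d)^2/n$. Thus $p=\mathcal N((c-d)/\sigma_0)+O(d^{-1/2})$.

The first lemma is an exact formula for the price. It rests on the familiar fact that the first order difference between two tests of equal size cancels, cf. [12].

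**Lemma 1.** *Let $w(x)=(1-x/n)^{-n/2}$ and $\omega=w'/\int_0^cwf$. Then*
$$\Pi-1=\int_{-c}^{n-c}I(j)\,\omega(c+j)\,dj,\qquad I(j)\triangleq\mathbb E\Big(\mathrm{sgn}(j)\big(p-\widehat G(c+j)\big)\Big)_+ ,\tag{7}$$
*and*
$$\omega(c)f(c)=\frac{d}{4c(1-c/n)^2},\qquad(\ln\omega)'(x)=\frac{n/2+1}{n-x}.\tag{8}$$

*Proof.* If $\psi$ is scale invariant, polar coordinates turn (1) into $C_0\,\mathbb E[\psi(y)w(T)]$, with $C_0$ independent of $\psi$. Let $\psi$ be the inclusion probability of complete SPS. Both $\psi$ and $\mathbb 1\{T\le c\}$ have mean $p$, so
$$\begin{aligned}\frac{v_\infty-v_F}{C_0}&=\mathbb E\big[(\psi-\mathbb 1\{T\le c\})(w(T)-w(c))\big]\\&=\int_c^n\mathbb E[\psi\mathbb 1\{T>x\}]\,w'(x)\,dx+\int_0^c\mathbb E[(1-\psi)\mathbb 1\{T\le x\}]\,w'(x)\,dx.\end{aligned}$$
Given $|y|$, the rule $\psi$ selects the lowest fraction $p$ of the values of $T$. The two conditional expectations are therefore $(p-\widehat G(x))_+$ and $(\widehat G(x)-p)_+$, which proves (7). For (8), note that
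$$\int_0^xwf\ \propto\ \Big(\frac{x}{n-x}\Big)^{d/2}.\qquad\Box\tag{9}$$

The second lemma linearizes $\widehat G$ with a mean square error that is small in every dimension.

**Lemma 2.** *Let $\lambda(x)=(1+2/n)\,x(1-x/n)/(d(1-\gamma))$. For $0<x\le\gamma_1n$,*
$$\widehat G(x)=G(x)-\lambda(x)f(x)\Lambda+\mathcal E(x),\qquad d\;\mathbb E\,\mathcal E(x)^2\le C\rho\,(V+\gamma).$$

*Proof.* Let $\mathcal M$ be the closed subspace of complex $L^2$ formed by the variables $u_0(\|y\|)+u_1(\|y\|)\Lambda$. Let $[F]$ denote the distance of $\mathbb E[F\,|\,|y|]$ from $\mathcal M$. This is a seminorm bounded by $\|F\|_{L^2}$. It is unchanged by conjugation, and by multiplication by a function of $\|y\|$ of modulus one.

Since $(\widehat G(x),\Lambda)$ is independent of $\|y\|$, the projection of $\widehat G(x)$ onto $\mathcal M$ is its linear regression on $\Lambda$. By (3) and (4), this is $G(x)-\lambda(x)f(x)\Lambda$. Put
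$$\bar h=\frac1d\sum_th_t^2=\gamma+\frac Vd,\qquad\eta^2=\frac{\rho\bar h}d .$$
Because $V\le2\rho d$, it suffices to prove
$$[\mathbb 1\{T\le x\}]\le C(\eta+V/d).\tag{10}$$

*Step 1: an inner product formula.* For $\tau>0$ let
$$\zeta=\frac{2i\tau}{1-2i\tau},\qquad r=|\zeta|^2,\qquad\nu=-\tfrac12\ln(1-r)=\tfrac12\ln(1+4\tau^2),\qquad u=\nu d.$$
For $0\preceq A\preceq I$, consider the Wick exponential
$$e_A=\det(I+\zeta A)^{-1/2}\exp\big(\tfrac12\zeta\,y^{\mathrm T}A(I+\zeta A)^{-1}y\big).$$
It belongs to $L^2$ because $|\zeta|<1$, and a Gaussian integral gives
$$\mathbb E[e_A\overline{e_B}]=\det(I-rAB)^{-1/2}.\tag{11}$$
We also have $e^{i\tau\|Py\|^2}=(1-2i\tau)^{-d/2}e_P$ and $\mathbb E[e_P\,|\,|y|]=\mathbb E_\alpha e_{DPD}$. Therefore
$$\big[e^{i\tau\|Py\|^2}\big]\le e^{-u/2}\big(\|\mathbb E_\alpha e_{DPD}-e_H\|_{L^2}+[e_H]\big).\tag{12}$$

*Step 2: the first term of (12).* Write $P=XX^{\mathrm T}$ with $X^{\mathrm T}X=I_d$. Let $Q=X^{\mathrm T}DX$, $K=X^{\mathrm T}HX$ and $\ell(B)=-\frac12\ln\det(I-rB)$. The product of two independent uniform strings is uniform, so (11) gives
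$$\|\mathbb E_\alpha e_{DPD}-e_H\|_{L^2}^2=\mathbb E_\alpha e^{\ell(Q^2)}-2e^{\ell(K)}+e^{\ell(H^2)}.\tag{13}$$
Let $\kappa=\sum_{s\ne t}P_{st}^4$. Pairing the signs shows that
$$\mathbb E_\alpha\mathrm{tr}\,Q^2=\mathrm{tr}\,K=\mathrm{tr}\,H^2=d\bar h,\qquad\mathrm{Var}_\alpha(\mathrm{tr}\,Q^2)=2\kappa,\qquad\mathbb E_\alpha\mathrm{tr}\,Q^4-2\,\mathrm{tr}\,K^2+\mathrm{tr}\,H^4=\kappa.\tag{14}$$
Since $|P_{st}|\le(h_s+h_t)/2$, we have $\kappa\le\rho\sum_{s,t}P_{st}^2h_t=\eta^2d^2$. By (2), $\mathrm{tr}\,K^2\le d\bar h\max_th_t\le C\eta^2d^3$. By (14), a bound of the same form holds for $\mathbb E_\alpha\mathrm{tr}\,Q^4$ and $\mathrm{tr}\,H^4$.

For $0\preceq B\preceq I$, define
$$\mathcal R(B)=e^{\ell(B)}-e^{rd\bar h/2}\Big(1+\frac r2(\mathrm{tr}\,B-d\bar h)+\frac{r^2}4\mathrm{tr}\,B^2\Big).$$
By (14), the right side of (13) equals
$$\mathbb E_\alpha\mathcal R(Q^2)-2\mathcal R(K)+\mathcal R(H^2)+e^{rd\bar h/2}r^2\kappa/4 .$$
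The series $\ell(B)=\sum_{k\ge1}r^k\,\mathrm{tr}\,B^k/(2k)$ has nonnegative terms, so $\mathcal R(B)\ge0$. Since $r\le2\nu$, its sums over $k\ge1$, $k\ge2$ and $k\ge3$ are at most $\nu\,\mathrm{tr}\,B$, $2\nu^2\,\mathrm{tr}\,B^2$ and $4\nu^3\,\mathrm{tr}\,B^2$, respectively.

Note that $\bar h\le\gamma_0+\rho\le\gamma_1-1/C$. If $\mathrm{tr}\,B\le\gamma_1d$, Taylor's formula for the exponential gives
$$\mathcal R(B)\le Ce^{\gamma_1u}\Big(\nu^2(\mathrm{tr}\,B-d\bar h)^2+(\nu^3+\nu^4d)\,\mathrm{tr}\,B^2\Big).$$
On the event $\mathrm{tr}\,Q^2>\gamma_1d$ we use instead $\mathcal R(Q^2)\le e^u-1$. Bonami's inequality [13] states that $\mathbb E_\alpha F^4\le81(\mathbb E_\alpha F^2)^2$ for quadratic polynomials $F$ of the signs. Hence this event has probability at most $C\kappa^2/d^4\le C\eta^4$. Altogether,
$$e^{-u}\|\mathbb E_\alpha e_{DPD}-e_H\|_{L^2}^2\le C\eta^2(u^2+u^4)e^{-(1-\gamma_1)u}+C\eta^4\min(1,u).\tag{15}$$

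*Step 3: the second term of (12).* Consider the smooth $L^2$-valued curve $e(s)=e_{\gamma I+s\Delta}$, $0\le s\le1$. Both $e(0)$ and $e'(0)$ belong to $\mathcal M$, so $[e_H]\le\sup_s\|e''(s)\|_{L^2}$. By (11), the inner product of $e(s)$ and $e(s')$ is $e^{\Psi(s,s')}$, where
$$\Psi(s,s')=-\tfrac12\sum_t\ln\big(1-r(\gamma+s\Delta_{tt})(\gamma+s'\Delta_{tt})\big).$$
The arguments of the logarithms are at least $1-\gamma_1^2$. Hence all partial derivatives of $\Psi$ of orders two to four are $O(rV)$. So are those of order one, because $\sum_t\Delta_{tt}=0$.

Moreover, $\partial_s^2\partial_{s'}^2$ annihilates the term linear in $r$, so $\partial_s^2\partial_{s'}^2\Psi=O(r^2\sum_t\Delta_{tt}^4)=O(r^2V^2)$. Using $\Psi(s,s)\le\gamma_1u$ and $rV\le2uV/d$, we find
$$\|e''(s)\|_{L^2}^2=\partial_s^2\partial_{s'}^2e^{\Psi}\big|_{s'=s}\le Ce^{\gamma_1u}(V/d)^2(u^2+u^4).$$
Combining this with (12) and (15) gives
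$$\big[e^{i\tau\|Py\|^2}\big]\le C(\eta+V/d)\,u\,e^{-u/C}+C\eta^2\min(1,\sqrt u).\tag{16}$$

*Step 4: inversion.* Let $\Omega=\|Py\|^2-x\|y\|^2/n$ and $\delta=\eta^4$. The variable $\Omega$ is the sum of $(1-x/n)\chi^2_1$ and an independent variable, so $\mathbb P(|\Omega|\le t)\le C\sqrt t$. Therefore $\mathbb 1\{T\le x\}=\mathbb 1\{\Omega\le0\}$ is within $C\delta^{1/4}=C\eta$, in $L^2$, of
$$\mathcal N(-\Omega/\delta)=\frac12-\frac1\pi\int_0^\infty\sin(\tau\Omega)\,e^{-\delta^2\tau^2/2}\,\frac{d\tau}\tau .$$
The seminorm $[\sin(\tau\Omega)]$ is bounded by (16). Since $d\tau/\tau=d\nu/r\le(1+1/u)\,du$, the first term of (16) contributes at most $C(\eta+V/d)$. Since $u\le2\tau^2d$ and $\eta^2\le\rho/d$, the second contributes at most $C\eta^2\ln(2d/\delta)\le C\eta$. This proves (10). $\Box$

The weight $\omega$ grows exponentially, so we also need a tail bound.

**Lemma 3.** *Let $t_k=V/\sqrt d+\sqrt k+k\sqrt\rho$. There is a random variable $Z\ge1$, with $\mathbb P(Z>Ct_k)\le2e^{-k}$ for all $k\ge2$, such that for all real $j$*
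$$|\widehat G(c+j)-p|\le C(|j-\Lambda|+Z)/\sqrt d,$$
$$\widehat G(c+j)\ge p+\frac1{C\sqrt d}\ \text{ if }j\ge\Lambda+Z,\qquad\widehat G(c+j)\le p-\frac1{C\sqrt d}\ \text{ if }j\le\Lambda-Z .$$

*Proof.* We use two known inequalities. For a nonzero symmetric matrix $A$ with zero diagonal, the Berry–Esseen bound for quadratic forms in [14] gives
$$\sup_x\Big|\mathbb P_\alpha\big(\alpha^{\mathrm T}A\alpha\le x\sqrt{2\,\mathrm{tr}A^2}\big)-\mathcal N(x)\Big|\le C\,\frac{\sqrt{\mathrm{tr}A^4}}{\mathrm{tr}A^2}.\tag{17}$$
(The additional term in [14] is absorbed because $\sum_s(A^2)_{ss}^2\le\mathrm{tr}A^4$.) For a locally Lipschitz function $F$ of $y$ and $k\ge2$, the Maurey–Pisier inequality [15] gives
$$\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla F\|\,\big\|_{L^k}.\tag{18}$$

Let $M=P-H$, $A=\mathrm{diag}(y)\,M\,\mathrm{diag}(y)$, $F_2=(\mathrm{tr}A^2)^{1/2}$ and $F_4=(\mathrm{tr}A^4)^{1/4}$. Given $|y|$, the variable $T$ is distributed as $d+\Lambda+n\,\alpha^{\mathrm T}A\alpha/\|y\|^2$. Its conditional standard deviation is $\Sigma=\sqrt2\,nF_2/\|y\|^2$. Define
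$$Z_0=\sqrt d\,\sup_x\big|\widehat G(x)-\mathcal N\big((x-d-\Lambda)/\sigma_0\big)\big|\le\sqrt d .$$
Then
$$Z_0\le C\Big(\frac{F_4^2+|2F_2^2-\sigma_0^2|}{\sqrt d}+\sqrt d\,\Big|\frac{\|y\|^2}n-1\Big|\Big).\tag{19}$$
This is trivial if $2F_2^2<\sigma_0^2/2$. Otherwise it follows from (17) and $\sup_x|\mathcal N(sx)-\mathcal N(x)|\le C|s-1|$.

To bound the right side, put $b_s=\sum_tM_{st}^2y_t^2$. The functions $\|b\|_\infty^{1/2}$ and $\|b\|^{1/2}$ are seminorms of $y$, with Lipschitz constants at most $\rho$ and $\sqrt\rho$. Also $\mathbb E\|b\|^2\le3d$. Since $\mathbb E\|b-\mathbb Eb\|^2=2\kappa\le2\rho^2d$, we have $\mathbb E\|b\|_\infty\le\max_th_t+\sqrt{2\kappa}\le C\rho\sqrt d$. By (18),
$$\big\|\,\|b\|_\infty\big\|_{L^k}\le C\rho(\sqrt d+\rho k),\qquad\big\|\,\|b\|\,\big\|_{L^k}\le C(\sqrt d+\rho k).$$

The derivative of $A$ in any unit direction has Frobenius norm at most $2\|b\|_\infty^{1/2}$. This bounds the gradients of both $F_2$ and $F_4$. Since $y_s^2b_s=(A^2)_{ss}$, we also have
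$$\|\nabla(F_2^2)\|^2=16\sum_sy_s^2b_s^2\le16F_4^2\,\|b\|.$$
Direct expansion gives $2\,\mathbb EF_2^2=\sigma_0^2-2V$ and $\mathbb EF_4^4\le9\,\mathrm{tr}M^4\le9d$. Thus (18) yields $\|F_2\|_{L^k}\le C(\sqrt d+\rho k)$ for all $k\ge2$. For $\rho k\le\sqrt d$, it yields
$$\|F_4^2\|_{L^k}\le C\sqrt d\,(1+\rho k),\qquad\|F_2^2-\mathbb EF_2^2\|_{L^k}\le C\sqrt{kd(1+\rho k)}.$$
The last term of (19) has $L^k$ norm at most $C\sqrt d(\sqrt{k/n}+k/n)\le C(\sqrt k+\rho k)$. Hence $\|Z_0\|_{L^k}\le Ct_k$ when $\rho k\le\sqrt d$. For larger $k$, the same follows from $Z_0\le\sqrt d$.

As $\Sigma$ is independent of $\|y\|$, Jensen's inequality gives $\|\Sigma\|_{L^k}\le\sqrt2\|F_2\|_{L^k}$. By Markov's inequality, with probability at least $1-2e^{-k}$,
$$Z_0\le Ct_k\quad\text{and}\quad\Sigma\le C(\sqrt d+\rho k).\tag{20}$$

We now define $Z$, choosing first $C_1$ and then $C_2$ large.

- If $1+Z_0\le\sqrt d/C_2$, set $Z=C_1(1+Z_0)$. By (6), $\widehat G(c+j)$ is within $Z_0/\sqrt d$ of $\mathcal N\big(z+(j-\Lambda+O(1))/\sigma_0\big)$. The three inequalities follow, since $Z\le\sigma_0$.
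- Otherwise set $Z=C_1(\sqrt d+\Sigma)$. The first inequality is then trivial, and the other two follow from Chebyshev's inequality given $|y|$.

In the second case $\sqrt d\le C_2(1+Z_0)$. So in both cases (20) implies $Z\le Ct_k$. $\Box$

### Proof of Theorem 2

We have $|\Lambda|\le\rho n$, $\Sigma\le\sqrt2\rho n$ and $|c-d|\le C\rho n$. By Chebyshev's inequality given $|y|$, $I(j)=0$ unless $|j|\le C\rho n$. On this range, (5) and (8) give
$$\omega(c+j)=\omega(c)\,e^{(a+o(1))j},\qquad\omega(c)\asymp\sqrt d .\tag{21}$$
With $W=|\Lambda|+Z$, Lemma 3 gives
$$I(j)\le C\,\mathbb E\big[W\mathbb 1\{W>|j|\}\big]/\sqrt d.\tag{22}$$
Let $\Lambda_0=y^{\mathrm T}\Delta y=\Lambda\|y\|^2/n$. By Jensen's inequality, $\mathbb E\Lambda^4\le\mathbb E\Lambda_0^4\le CV^2$ and, for $|t|\le1/(4\rho)$,
$$\mathbb Ee^{t\Lambda}\le\mathbb Ee^{t\Lambda_0}=\det(I-2t\Delta)^{-1/2}=\exp\big(t^2V(1+O(t\rho))\big).\tag{23}$$

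**Case 1: $V\to\infty$.** By (2), $d\to\infty$ and $V=o(n)$. Thus $\mu/d\to1$, and we must show that $\ln\Pi\sim a^2V$.

For fixed $t$, Lemma 3 gives $\ln\mathbb Ee^{tZ}=O(1+V/\sqrt d)=o(V)$. For any $\epsilon>0$, (7), (21)–(23) and Hölder's inequality now give
$$\Pi\le C_\epsilon\,\mathbb Ee^{(a+\epsilon)W}\le\exp\big((1+\epsilon)(a+\epsilon)^2V+o(V)\big).$$

For the lower bound, (23) and the Gärtner–Ellis theorem give $\mathbb P(\Lambda_0\ge xV)=e^{-x^2V/4+o(V)}$ for $x>0$. The probabilities of $\|y\|^2>(1+\epsilon)n$ and of $Z>\epsilon V$ are $O(e^{-kV})$ for every fixed $k$. Letting $\epsilon\to0$, we obtain
$$\mathbb P(\Lambda-Z\ge2aV)\ge e^{-a^2V-o(V)}.$$
Restrict (7) to $2aV-1\le j\le2aV$ and use the last inequality of Lemma 3. This gives $\Pi\ge e^{2a^2V-a^2V-o(V)}$, and the claim follows.

**Case 2: $V$ is bounded.** Let $J=(\ln(1/\rho))^{2/3}$, so that $e^{CJ}=\rho^{-o(1)}$. By Lemma 3 and (23),
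$$\mathbb P(W>t)\le C\exp\big(-\min(t^2,t/\sqrt\rho)/C\big).$$
By (21), (22) and (2), the range $|j|>J$ therefore contributes $O(e^{-J^2/C})=o(\rho^2)=o(V+\gamma)$ to (7).

All integrals below are over $|j|\le J$, $j>-c$, and $\lambda,f,G,\omega,\mathcal E$ are evaluated at $c+j$. In this range Lemma 2 applies, and $\omega\le C\sqrt d\,e^{C|j|}$. For $\beta\ge1/2$, define
$$I_\beta(j)=\mathbb E\big(\mathrm{sgn}(j)\lambda f\Lambda-\beta|G-p|\big)_+ .$$
For $0<\epsilon<1/2$, subadditivity of the positive part gives
$$I_{1+\epsilon}-E_\epsilon\le I\le I_{1-\epsilon}+E_\epsilon,\qquad E_\epsilon(j)=\mathbb E\big(|\mathcal E|-\epsilon|G-p|\big)_+.\tag{24}$$
Put $\delta^2=\rho(V+\gamma)\ge\rho^3/4$. Lemma 2, (5) and the inequality $(|x|-t)_+\le\min(|x|,x^2/t)$ give
$$\int E_\epsilon\,\omega\,dj\le C_\epsilon e^{CJ}\int\min\Big(\delta,\frac{\delta^2}{\min(|j|,1)}\Big)dj\le C_\epsilon e^{CJ}\delta^2\Big(J+\ln\frac1\delta\Big)=o(V+\gamma).$$
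It remains to evaluate $\int I_\beta\,\omega\,dj$. By (4) and (5),
$$I_\beta\,\omega\le Ce^{C|j|}\,\mathbb E\big[|\Lambda|\,\mathbb 1\{C|\Lambda|>\min(|j|,\sqrt d)\}\big].\tag{25}$$

*Suppose that $V\to V_0>0$.* Then $d\ge V/(2\rho)\ge J^2$, so $\mu/d\to1$. By (23), $\Lambda$ converges in distribution to $\Lambda_\infty\sim\mathcal N(0,2V_0)$, with bounded exponential moments of every order. For fixed $j$, (5) and (8) give $\lambda\to1$, $f/f(c)\to1$, $(G-p)/f(c)\to j$ and $f(c)\,\omega\to a^2e^{aj}$, where $a$ now stands for its limit. Dominated convergence, justified by (25), yields
$$\int I_\beta\,\omega\,dj\to\beta\,\mathbb E\big[e^{a\Lambda_\infty/\beta}-1-a\Lambda_\infty/\beta\big]=\beta\big(e^{a^2V_0/\beta^2}-1\big).$$
Letting $\epsilon\to0$ in (24) gives $\Pi\to e^{a^2V_0}$, as required.

*Suppose that $V\to0$.* If $V=0$, then $I_\beta=0$. Otherwise we split the integral into three ranges.

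- By (25) and Hölder's inequality, the range $V^{1/3}<|j|\le\sqrt d$ contributes at most $C\,\mathbb E[\Lambda^2e^{C|\Lambda|}\mathbb 1\{C|\Lambda|>V^{1/3}\}]=o(V)$.
- The range $\sqrt d<|j|\le J$ is nonempty only if $V\le2\rho J^2$. By (25), it then contributes at most $CJe^{CJ}\mathbb E\Lambda^4=o(V)$.
- On $|j|\le V^{1/3}$, the functions $\lambda$, $f$, $\omega$ and $(G-p)/j$ are uniformly equivalent to $\lambda(c)$, $f(c)$, $\omega(c)$ and $f(c)$.

For real $x$ we have $\int_{\mathbb R}(\mathrm{sgn}(j)x-\beta|j|)_+\,dj=x^2/(2\beta)$. For $x=\lambda(c)\Lambda$, truncating this integral at $|j|=V^{1/3}$ changes its mean by $o(V)$. Hence, by (3) and (8),
$$\int I_\beta\,\omega\,dj=\omega(c)f(c)\lambda(c)^2\,\frac{\mathbb E\Lambda^2}{2\beta}+o(V)=\frac{cV}{4\beta d(1-\gamma)^2}+o(V).$$
Let $\epsilon\to0$ in (24), and use $c\sim\mu$ and $\ln\Pi=(1+o(1))(\Pi-1)$. This completes the proof. $\Box$

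## Appendix C. Proof of Theorem 3: Finitely Many Sums

We use the Beta mixture representation of Monte Carlo tests, cf. [16]. Fix $Y$ and $\theta$, and break ties by independent uniform variables. The randomized ranks of the $m-1$ sampled strings among all $2^n$ strings are then i.i.d. uniform. Hence
$$\mathbb P(\theta\in\widehat\Theta_m\mid Y)=\mathbb P(U(\theta)\le\beta\mid Y),$$
where $\beta$ is an independent $(m-q)$th order statistic of $m-1$ uniform variables. It has mean $p$ and variance $p(1-p)/(m+1)$. By Hoeffding's inequality, $\mathbb P(|\beta-p|>t)\le2e^{-mt^2}$. By Fubini's theorem, we may replace $\widehat\Theta_m$ with complete SPS at the random level $\beta$.

Choose $\delta\to0$ such that $m\delta^2/(d\ln(en/d)+\ln m)\to\infty$. By (9), $\mathbb E\,\mathrm{vol}(\mathcal B)\le(Cn/d)^{d/2}v_F$. So the event $|\beta-p|>\delta$ contributes $o(1/m)$ to $\Pi_m$.

On the complementary event, the complete region lies in $\mathcal B$, because $\widehat G(\gamma_1n)\ge1-C\rho^2$ by Chebyshev's inequality. Theorem 2 holds uniformly over these levels, since A3 allows the level to vary along the sequence. Writing $\Upsilon(p')=v_F(p')/v_F(p)$, we obtain
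$$\Pi_m=\exp\Big(\frac{\mu V}{4d(1-\gamma)^2}+o(V+\gamma)\Big)\,\mathbb E\big[\Upsilon(\beta)\mathbb 1\{|\beta-p|\le\delta\}\big]+o(1/m).$$

With $c'=G^{-1}(p')$, we have $\Upsilon'(p')=w(c')/\int_0^cwf$ and $\Upsilon''(p')=\omega(c')/f(c')$. By (5) and (8), $\Upsilon'(p)=O(\sqrt d)$ and, uniformly for $|p'-p|\le\delta$,
$$\Upsilon''(p')=(1+o(1))\,\frac{d}{4(1-\gamma)\,\mu\, g_d(\mu)^2}\,e^{O(\sqrt d\,|p'-p|)}.$$
Since $d=o(m)$, Taylor's formula and the tail bound for $\beta$ show that the expectation equals
$$1+(1+o(1))\,\Upsilon''(p)\,\frac{p(1-p)}{2m}.$$
As $\Upsilon''(p)\asymp d$, taking logarithms proves the theorem. $\Box$

## Appendix D. Proof of Corollary 1: Gaussian Regressors

The range of $P$ is a uniformly distributed subspace. For a unit vector $e$, concentration on the sphere gives $\mathbb P(|e^{\mathrm T}Pe-\gamma|>t)\le2e^{-nt^2/C}$. Polarization and a union bound yield $\rho=O_{\mathbb P}(\sqrt{(\ln n)/n})$.

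Let $\delta_t=h_t-\gamma$. The moments of the Beta distribution give
$$s^2\triangleq\mathbb E\delta_t^2=\frac{2\gamma(1-\gamma)}{n+2},\qquad\mathbb E\delta_t^4\le Cs^4.$$
Represent $\delta_t=u_t^{\mathrm T}Bu_t$ for $t=1,2$, with a fixed matrix $B$ and a uniform orthonormal pair $(u_1,u_2)$. Let $\tau$ be independent of the pair and distributed as one coordinate of a uniform unit vector. Then $u'=\tau u_1+\sqrt{1-\tau^2}\,u_2$ is independent of $u_1$.

By polarization, $\|u_1^{\mathrm T}Bu_2\|_{L^4}\le Cs$, so $\|u'^{\mathrm T}Bu'-\delta_2\|_{L^4}\le Cs/\sqrt n$. Therefore $\mathrm{Cov}(\delta_1^2,\delta_2^2)=O(s^4/\sqrt n)$, and $V/(2\gamma(1-\gamma))\to1$ in probability. Theorem 2, applied along almost surely convergent subsequences, proves the first statement.

For the second, let $k=n-d$ and let $z_k$ be the $p$-quantile of $L_k=\ln(\chi^2_d/\chi^2_k)$, where the two $\chi^2$ variables are independent. Up to a term depending only on $d$ and $\sigma$,
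$$\ln v_F=-\tfrac12\ln\det(\Phi^{\mathrm T}\Phi)+\ln\frac{\Gamma(n/2)}{\Gamma(k/2)}+\frac d2\,z_k .$$
Put $\Xi(t)=(\ln\Gamma)'(n/2+t)-(\ln\Gamma)'(k/2+t)$. When $n$ increases by one, Bartlett's decomposition shows that the mean of the first two terms changes by
$$-\tfrac12\,\Xi(1/2)+\int_0^{1/2}\Xi(t)\,dt=O(d/k^2).$$

Finally, $L_k$ is distributed as $L_{k+1}-\ln\beta$, with an independent $\beta\sim\mathrm{Beta}(k/2,1/2)$. The variable $-\ln\beta$ has mean $(1+o(1))/k$ and variance $O(k^{-2})$. By (4) and (5), applied with $n+1$ in place of $n$, the density of $L_{k+1}$ is of order $\sqrt d$ near $z_{k+1}$, and its derivative is $O(d)$ everywhere.

Replacing $-\ln\beta$ by its mean therefore changes the distribution function by $O(d/k^2)$ and the quantile by $O(\sqrt d/k^2)$. Thus $z_k-z_{k+1}=(1+o(1))/k$, which proves the second statement. $\Box$
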